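\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Semi}{\mathbb{S}}
\newcommand{\Sub}{\mathbb{F}}
\newcommand{\Quo}{\mathbb{T}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\eword}{\varepsilon}
\newcommand{\row}{\mathsf{row}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\win}{\mathsf{win}}

\title{Learning Weighted Automata over Commutative Semirings: An Exact Termination Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
The weighted $\mathtt{L}^\star$ algorithm of van Heerdt, Kupke, Rot and Silva terminates over principal ideal domains and can diverge over the natural numbers. We determine all commutative semirings over which it always terminates. They are those in which every element has a power that is an affine combination of its lower powers. Over any other commutative semiring, there is a 16-state target on which no run terminates. For finitely generated semirings, it suffices to test the generators and $1+1$, and no computability assumption is needed. We also settle the naturally ordered case without assuming commutativity.
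\end{abstract}

\section{Introduction}

In active learning, an automaton for an unknown language is built from the answers to membership and equivalence queries. Angluin's $\mathtt{L}^\star$ algorithm~\cite{angluin} does this for deterministic automata, and Bergadano and Varricchio~\cite{bv} extended it to weighted finite automata (WFAs) over fields. Van Heerdt, Kupke, Rot and Silva~\cite{hkrs} formulated the algorithm over an arbitrary semiring. Their main theorem says that it can be instantiated, and terminates, over every principal ideal domain (PID) with computable operations and effective factorisation. They also proved termination over finite semirings, gave a diverging example over $\N$, and asked what happens for the commutative semirings in between.

Later work has produced polynomial-time learners over $\Z$ and $\mathbb{Q}[x]$~\cite{bcsw} and over number rings~\cite{agps}, a description of the individual languages for which table-based hypotheses can succeed~\cite{dj}, and a learner based on constraint solving~\cite{fbs}. For the semirings themselves, the literature offers sufficient conditions for termination and particular counterexamples. We know of no earlier condition that is both necessary and sufficient.

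This paper gives one. Call an element $s$ of a semiring $\Semi$ \emph{affinely integral} if there are $n\ge1$ and $c_0,\dots,c_{n-1}\in\Semi$ with
\begin{equation}\label{eq:affine}
  s^n=\sum_{i<n}c_is^i \qquad\text{and}\qquad \sum_{i<n}c_i=1 .
\end{equation}
Our results are the following.
\begin{enumerate}
\item Over a commutative semiring, the algorithm terminates on all languages accepted by WFAs if and only if every element is affinely integral (Theorem~\ref{thm:main}). Both directions hold whatever choices the learner and the teacher make.
\item A finitely generated commutative semiring meets this condition as soon as $2=1+1$ and its generators do, and this happens exactly when it is Noetherian (Theorem~\ref{thm:basis}). Its linear systems can then be solved effectively, so the algorithm can be instantiated without further hypotheses (Proposition~\ref{prop:solve}).
\item Over a naturally ordered semiring, commutative or not, the algorithm always terminates if and only if the semiring is locally finite (Theorem~\ref{thm:ordered}).
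\end{enumerate}
Section~\ref{sec:overview} explains where condition~\eqref{eq:affine} comes from and why it suffices.

\section{Overview of the Argument}\label{sec:overview}

The algorithm adds rows to a table of observations until each successor row is a linear combination of the rows it already has. Suppose that, after $j$ steps of the target, one experiment returns $1$ and another returns $s^j$. The table then contains
\[
  (1,1),\quad(1,s),\quad(1,s^2),\quad\dots,
\]
and $(1,s^n)$ is a combination of its predecessors exactly when~\eqref{eq:affine} holds. This fails for $s=2$ in $\N$. Indeed, the divergence proof in~\cite{hkrs} works by forcing certain coefficients to sum to $1$. We show that, over commutative semirings, there is no other kind of obstruction.

Two familiar classes satisfy~\eqref{eq:affine}, for different reasons. In a ring we have $s^2=(1+s)\cdot s+(-s)\cdot1$. In a finite semiring we have $s^n=s^i$ for some $i<n$. The next example shows that the two reasons can interact.

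\subsection{Example: Between Rings and Finite Semirings}\label{sec:example}

Let $\{0,1,\omega\}$ be the quotient of $\N$ that identifies all numbers above $1$. For $q\in\N$, consider the subsemiring
\[
  \Semi_q=\{(t,y)\in\{0,1,\omega\}\times\Z \mid t=\omega \text{ or } y\equiv t \!\!\pmod q\}.
\]
Let $q\ge1$ and $s=(t,y)$. By the pigeonhole principle, there are $1\le i<n$ such that $q$ divides $z=y^i+\dots+y^{n-1}$. Then
\[
  s^n=1\cdot s^i+(0,z)\cdot s+(0,-z)\cdot1,
\]
and the three coefficients sum to $1$. Our theorem therefore gives termination over $\Semi_q$. For $q\ge2$ this semiring is neither a ring nor locally finite, and it has no nontrivial decomposition as a direct product.

In $\Semi_0$, the only sums equal to $1$ consist of one $1$ and some zeros. The powers of $2=(\omega,2)$ are distinct, so $2$ is not affinely integral and the algorithm can diverge. Yet $\Semi_0$ is just the ring $\Z$ with a new zero and a new unit adjoined.

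\subsection{From Single Elements to Arbitrary Targets}

Condition~\eqref{eq:affine} concerns one sequence of pairs, while termination concerns arbitrary sequences of vectors. To connect the two, we extract from~\eqref{eq:affine} a description of any finitely generated semiring satisfying it. The semiring splits into finitely many classes. Within a class, any two elements differ by an element of a finitely generated module over a Noetherian \emph{ring} $R$.

A linear dependence between such differences need not give one between the elements, since we cannot subtract. It does when its coefficients lie in a certain ideal $J$ of $R$. The key step is to show that $J$ has finite index, after which a pigeonhole argument supplies a dependence of the required kind. In the example, the role of $J$ is played by $q\Z$.

Section~\ref{sec:prelims} fixes notation and Section~\ref{sec:algo} recalls the algorithm. The necessary conditions are proved in Section~\ref{sec:negative} and the characterisation in Section~\ref{sec:comm}. Section~\ref{sec:discussion} compares the results with earlier work.

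\section{Preliminaries}\label{sec:prelims}

Semirings have a unit and an absorbing zero, which their subsemirings share. A natural number $k$ also denotes the sum of $k$ copies of $1$. Linear combinations have their coefficients on the left unless we say otherwise. Alphabets are finite and nonempty.

\begin{definition}[WFA]
A \emph{WFA} over a semiring $\Semi$ and an alphabet $A$ consists of a finite set $Q$, a row vector $\iota\in\Semi^Q$, matrices $\delta_a\in\Semi^{Q\times Q}$ for $a\in A$, and a column vector $o\in\Semi^Q$. For $w=a_1\cdots a_k$, put $\delta_w=\delta_{a_1}\cdots\delta_{a_k}$. The WFA \emph{accepts} the language $A^*\to\Semi$ given by $w\mapsto\iota\delta_wo$. Such languages are called \emph{rational}.
\end{definition}

The \emph{Hankel semimodule} of a language $\lang$ is the subsemimodule of $\Semi^{A^*}$ spanned by the functions $v\mapsto\lang(uv)$ for $u\in A^*$.

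\begin{definition}[Noetherian semiring~\cite{em}]
A semiring $\Semi$ is \emph{left Noetherian} if every subsemimodule of a finitely generated left $\Semi$-semimodule is finitely generated. \emph{Right Noetherian} is defined symmetrically, and \emph{Noetherian} means both.
\end{definition}

Finitely generated semimodules are quotients of the semimodules $\Semi^d$. Hence $\Semi$ is left Noetherian if and only if, for every $d$, every infinite sequence in $\Semi^d$ has a term that is a linear combination of earlier terms. A semiring is \emph{locally finite} if all its finitely generated subsemirings are finite.

\begin{definition}[Natural preorder]
We write $x\le y$ if $x+z=y$ for some $z\in\Semi$, and $x\sim y$ if $x\le y\le x$. The semiring is \emph{naturally ordered} if $\sim$ is equality.
\end{definition}

Both operations are monotone for $\le$. Thus $\sim$ is a congruence, and $\Semi/{\sim}$ is naturally ordered. By an \emph{idempotent} we always mean an element $f$ with $f+f=f$. We often use that
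\begin{equation}\label{eq:absorb}
  f \text{ idempotent and } f\le x \quad\Longrightarrow\quad x+f=x .
\end{equation}
In particular, idempotents related by $\sim$ are equal.

\begin{definition}[Weak affine integrality]
An element $s$ is \emph{weakly affinely integral} in $\Semi$ if $s^n=\sum_{i<n}c_is^i$ for some $n\ge1$ and $c_i\in\Semi$ with $\sum_{i<n}c_i\sim1$.
\end{definition}

We need two standard facts about a finitely generated commutative ring $R$ and a finitely generated $R$-module $M$; see~\cite[Chapters~7 and~10]{am}.
\begin{description}
\item[(F1)] Every submodule of $M$ is finitely generated (Hilbert's basis theorem).
\item[(F2)] For each nonzero $h\in M$, there is an ideal $P$ of finite index in $R$ with $h\notin PM$.
\end{description}
For (F2), take a maximal ideal $\mathfrak m$ containing the annihilator of $h$. Krull's intersection theorem gives $h\notin\mathfrak m^kM$ for some $k$. The ring $R/\mathfrak m^k$ is finite, because a field that is finitely generated as a ring is finite.

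\section{The General Algorithm}\label{sec:algo}

Algorithm~\ref{alg:main} is the learner of~\cite{hkrs}, whose treatment of counterexamples goes back to Maler and Pnueli~\cite{mp}. For a target $\lang$, it keeps finite sets $S,E\subseteq A^*$. Membership queries provide the vectors $\row(u)=(\lang(uv))_{v\in E}$ for $u\in S\cup SA$. The table is \emph{closed} if each $\row(t)$ with $t\in SA$ lies in the span of $\row(S)$.

\begin{algorithm}
\caption{The weighted learner of~\cite{hkrs}}\label{alg:main}
\begin{algorithmic}[1]
\State $S\gets\{\eword\}$; $E\gets\{\eword\}$
\Loop
  \While{some $t\in SA$ has $\row(t)$ outside the span of $\row(S)$}
    \State add such a $t$ to $S$
  \EndWhile
  \State choose $\delta_a\in\Semi^{S\times S}$ with $\row(ua)=\sum_{u'\in S}\delta_a(u,u')\row(u')$ for $u\in S$, $a\in A$
  \State let $\iota$ be the unit vector at $\eword$, and let $o(u)=\lang(u)$ for $u\in S$
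  \State submit the hypothesis $(S,\iota,\delta,o)$ to the teacher
  \If{the teacher gives a word $w$ with $\iota\delta_wo\ne\lang(w)$}
    \State add all suffixes of $w$ to $E$
  \Else
    \State \textbf{return} the hypothesis
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

A \emph{run} is any execution, with arbitrary choices of $t$, of the matrices $\delta_a$, and of the counterexamples. A terminating run returns a WFA for $\lang$. We call $\Semi$ \emph{solvable} if there is an algorithm that decides whether a finite system $\sum_ix_ia_i=b$, with $a_i,b\in\Semi^d$, has a solution, and that finds one if so. Solvability is what is needed to instantiate Algorithm~\ref{alg:main} as a program. The notion of a run does not depend on it.

We say that a hypothesis \emph{respects} a word $v$ if
\begin{equation}\label{eq:respect}
  \lang(uav)=\sum_{u'\in S}\delta_a(u,u')\,\lang(u'v)\qquad\text{for all }u\in S,\ a\in A .
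\end{equation}
The set $E$ is always suffix-closed, and the hypothesis built from it respects all its words.

\begin{lemma}\label{lem:hyp}
If a hypothesis respects every word of a suffix-closed set $V$, then $(\delta_vo)(u)=\lang(uv)$ for all $u\in S$ and $v\in\{\eword\}\cup AV$.
\end{lemma}
\begin{proof}
We use induction on $|v|$. The case $v=\eword$ is the definition of $o$. If $v=av'$ with $v'\in V$, then $v'\in\{\eword\}\cup AV$ by suffix-closure. Hence $(\delta_a\delta_{v'}o)(u)=\sum_{u'}\delta_a(u,u')\lang(u'v')=\lang(uav')$. \qed
\end{proof}

\subsection{Conditions for Termination}

The sufficient condition below is a version of the usual chain argument (compare~\cite{hkrs,cps,dj}). We state it for a subsemiring containing the weights of the target. The learner need not know this subsemiring, and its hypotheses may use weights outside it.

\begin{proposition}[Sufficient condition]\label{prop:suff}
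Suppose $\lang$ is accepted by a WFA whose weights lie in a Noetherian subsemiring $\Sub$ of $\Semi$. Then every run on $\lang$ terminates, and the Hankel semimodule of $\lang$ is finitely generated.
\end{proposition}
\begin{proof}
Let $\rho(u)\in\Sub^Q$ be the vector that this WFA reaches after reading $u$. The function $v\mapsto\lang(uv)$ depends left-linearly on $\rho(u)$. Finitely many of the $\rho(u)$ span all the others over $\Sub$, which proves the second claim. Moreover, whenever $t$ is added to $S$, the vector $\rho(t)$ lies outside the left $\Sub$-span of $\rho(S)$. This can happen only finitely often.

In an infinite run, $S$ is therefore eventually constant, and infinitely many counterexamples follow. For this $S$, put $\col(v)=(\lang(uv))_{u\in S\cup SA}\in\Sub^{S\cup SA}$. By Lemma~\ref{lem:hyp}, each counterexample has a suffix $v$ that the current hypothesis does not respect. Equations~\eqref{eq:respect} are preserved by right linear combinations of columns, so $\col(v)$ lies outside the right $\Sub$-span of $\col(E)$. Since $v$ is then added to $E$, we obtain an infinite sequence of columns, none of which is a right combination of earlier ones. This contradicts the assumption on $\Sub$. \qed
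\end{proof}

For the converse we must allow for a hypothesis that is correct by chance, with states that do not accept the languages $v\mapsto\lang(uv)$. The following consequence of termination holds regardless.

\begin{lemma}[Necessary condition]\label{lem:nec}
Suppose a run on $\lang$ terminates with table $(S,E)$. For every $w\in A^*$ there is $\alpha\in\Semi^S$ such that $\lang(wv)=\sum_{u\in S}\alpha(u)\lang(uv)$ for all $v\in\{\eword\}\cup AE$.
\end{lemma}
\begin{proof}
The final hypothesis is correct, so $\lang(wv)=(\iota\delta_w)(\delta_vo)$. Take $\alpha=\iota\delta_w$ and apply Lemma~\ref{lem:hyp} with $V=E$. \qed
\end{proof}

\section{Obstructions over Arbitrary Semirings}\label{sec:negative}

In this section $\Semi$ need not be commutative. For $s\in\Semi$, define $\ell_s\colon\N\to\Semi$ by
\[
  \ell_s(8j+5)=\ell_s(8j+7)=1,\qquad \ell_s(8j+6)=s^j\qquad(j\in\N),
\]
with all other values $0$. Over any alphabet, put $\lang_s(w)=\ell_s(|w|)$.

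This language is accepted by a WFA with 16 states. Take two disjoint cycles with positions $0,\dots,7$, each with initial weight $1$ at position $0$, and let every letter advance one position. The first cycle has output $1$ at positions $5$ and $7$, and the second has output $1$ at position $6$. All transitions have weight $1$, except that the step from $7$ to $0$ in the second cycle has weight $s$.

\begin{proposition}\label{prop:test}
If some run on $\lang_s$ terminates, or if the Hankel semimodule of $\lang_s$ is finitely generated, then $s$ is weakly affinely integral.
\end{proposition}
\begin{proof}
We may assume $0\ne1$. Put $\win(k)=(\ell_s(k),\dots,\ell_s(k+6))\in\Semi^7$. We first show that finitely many of these vectors span all the others.

If the Hankel semimodule is finitely generated, then finitely many of its defining functions generate it, and the claim follows by restriction. Suppose instead that a run terminates. As $\ell_s(0)=\ell_s(1)=0$, the initial table is closed and the first hypothesis accepts the zero language. The first counterexample thus has length at least $5$. Consequently, the final set $\{\eword\}\cup AE$ contains words of each length $0,\dots,6$, and Lemma~\ref{lem:nec} gives the claim.

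For large $n\ge1$ we can therefore write
\[
  (0,0,1,s^n,1,0,0)=\win(8n+3)=\sum_{k<8n+3}\alpha_k\,\win(k).
\]
If $k\not\equiv3\pmod 8$, then one of $k$, $k+1$, $k+5$, $k+6$ is congruent to $5$ or $7$. So $\win(k)$ has a $1$ in a coordinate where the left side has a $0$, and hence $\alpha_k\sim0$. The third and fourth coordinates now read
\[
  1=z+\sum_{j<n}\alpha_{8j+3},\qquad s^n=z'+\sum_{j<n}\alpha_{8j+3}\,s^j,
\]
with $z\sim0\sim z'$. Take $c_0=\alpha_3+z'$ and $c_j=\alpha_{8j+3}$ for $0<j<n$. \qed
\end{proof}

\begin{theorem}[Termination for naturally ordered semirings]\label{thm:ordered}
If every rational language over $\Semi$, on every alphabet, admits a terminating run, then $\Semi/{\sim}$ is locally finite. In particular, for naturally ordered $\Semi$, all runs on all rational languages terminate if and only if $\Semi$ is locally finite.
\end{theorem}
\begin{proof}
Finite semirings are Noetherian, so local finiteness implies termination by Proposition~\ref{prop:suff}. It remains to prove the first statement.

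Let $\Quo=\Semi/{\sim}$. By Proposition~\ref{prop:test}, every element of $\Quo$ satisfies~\eqref{eq:affine}. For $s=2$ this gives $2^n\le2^{n-1}$, so $m=m+1$ in $\Quo$ for $m=2^{n-1}$. Thus finite subsets of $\Quo$ generate finite additive monoids. For $s\le1$ it gives $s^{n-1}\ge s^n=\sum_ic_is^i\ge\sum_ic_is^{n-1}=s^{n-1}$, so the powers of $s$ are eventually constant.

We claim that a finite set $D\subseteq\{c\in\Quo\mid c\le1\}$ generates a finite multiplicative monoid, and hence a finite subsemiring. The argument is of a standard Burnside type (compare~\cite{dlv}) and goes by induction on $r=|D|$, the case $r=0$ being trivial. Let $\pi$ be a word listing each element of $D$ once, and choose $k$ such that $\pi^k$ and $\pi^{k+1}$ have the same value in $\Quo$. Cut a word $w\in D^*$, from the left, into shortest blocks containing every letter, followed by a remainder that misses some letter.

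Deleting letters from a word can only increase its value. If there are at least $rk$ blocks, then $\pi^k$ is a subsequence of $w$, and $w$ is a subsequence of $\pi^l$ for some $l\ge k$. So $w$ has the value of $\pi^k$. Otherwise, $w$ is a concatenation of boundedly many single letters and words that miss a letter, because the last letter of a block occurs only once in it. By induction, such words take finitely many values. This proves the claim.

Now let $X\subseteq\Semi$ be finite, and write $[w]$ for the product of a word $w\in X^*$. Over the alphabet $X\sqcup\{a,b\}$, define $\lang(wa)=1$ and $\lang(wb)=[w]$ for $w\in X^*$, and let $\lang$ vanish elsewhere. This language is accepted by a WFA with two initial states, on which $x\in X$ loops with weights $1$ and $x$ respectively, and a final state reached from them by $a$ and $b$ respectively. The pair $(\lang(wa),\lang(wb))$ equals $(1,[w])$ for $w\in X^*$ and $(0,0)$ otherwise. Lemma~\ref{lem:nec} therefore gives a finite set $U\subseteq X^*$ such that, for all $w\in X^*$,
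\[
  [w]=\sum_{u\in U}c_{w,u}[u]\qquad\text{with}\qquad\sum_{u\in U}c_{w,u}=1 .
\]
Pass to $\Quo$. By the claim, the $c_{w,u}$ with $w\in\{\eword\}\cup UX$ generate a finite subsemiring $C$. The finite additive monoid $\sum_{u\in U}C\,[u]$ contains $1$ and is closed under right multiplication by $X$. It thus contains the subsemiring generated by the image of $X$. \qed
\end{proof}

The theorem gives divergence over $\N$, the nonnegative reals, the tropical and Viterbi semirings, and the semiring of regular languages. The semiring $\Semi_0$ of Section~\ref{sec:example} has $\Semi_0/{\sim}\cong\{0,1,\omega\}$. It will show that, in general, even finiteness of $\Semi/{\sim}$ does not ensure termination.

\section{Learning WFAs over Commutative Semirings}\label{sec:comm}

From now on, all semirings are commutative. Our goal is to pass from affine integrality to the Noetherian subsemirings required by Proposition~\ref{prop:suff}. We work from the following hypothesis:
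\begin{equation}\tag{H}\label{eq:H}
  \text{$2$ and all members of some generating set of $\Semi$ are weakly affinely integral.}
\end{equation}

\subsection{A Substitute for Subtraction}

\begin{lemma}\label{lem:e}
If $2$ is weakly affinely integral, there are an integer $m\ge1$ and an element $\nu$ such that $e=1+\nu$ is idempotent and $e\sim m$.
\end{lemma}
\begin{proof}
We have $2^n=\sum_{i<n}c_i2^i\le2^{n-1}\sum_ic_i\le2^{n-1}$. With $m=2^{n-1}$, there is thus a $z$ such that $2m+z=m$. Put $\nu=(m-1)+z$, so that $e=m+z$. Then $e+e=(2m+z)+z=e$. Also $m\le e$ and $e+m=m$. \qed
\end{proof}

Fix any $m$, $\nu$, $e$ with these properties. In a ring, $e=0$ and $\nu=-1$.

If $f$ is idempotent, then so is $ef$, and $ef\sim mf=f$. Hence $ef=f$, and in particular $e^2=e$. The idempotents therefore form a semiring $I=e\Semi$ with unit $e$, partially ordered by $\le$, and $x\mapsto ex$ is a homomorphism from $\Semi$ onto $I$.

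For $f\in I$, let $G_f=\{x\mid x\sim f\}$. This set is closed under addition and has neutral element $f$ by~\eqref{eq:absorb}. If $x\in G_f$ and $x+z=f$, then $z+f\in G_f$ is an inverse of $x$. So $G_f$ is an abelian group. For $x\in G_f$ and $r\in G_e$, both $ex$ and $rf$ are idempotents equivalent to $f$, and hence
\[
  ex=f,\qquad rf=f,\qquad (1+e)x=x,\qquad rx\in G_f .
\]
Thus $G_e$ is a commutative ring with zero $e$ and unit $1+e$, and each $G_f$ is a $G_e$-module. Moreover, for $z\in\Semi$ and $f'\in I$ with $zf\le f'$,
\begin{equation}\label{eq:linear}
  g\mapsto zg+f'\quad\text{is a $G_e$-linear map } G_f\to G_{f'} .
\end{equation}
Finally, the elements $b\le e$ form a subsemiring of $\Semi$. For them $eb+e=e$, so $b\mapsto\bar b=b+e$ is a semiring homomorphism from this subsemiring to $G_e$.

\begin{lemma}\label{lem:idem}
Under~\eqref{eq:H}, the semiring $I$ is locally finite.
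\end{lemma}
\begin{proof}
We compute in $I$, writing $1$ for its unit. The images of the generators of $\Semi$ generate $I$. They satisfy~\eqref{eq:affine}, since $\sim$ is equality on $I$. As $I$ is commutative and its addition is idempotent, it suffices to show that each such image $s$ has finitely many powers.

By~\eqref{eq:affine}, $c_i\le1$ and $c_is^i\le s^n$. Put $p=n!$ and $l=np$. In any sequence $i_1,\dots,i_l\in\{0,\dots,n-1\}$, some index $i$ occurs at least $p$ times. Let $k=p/(n-i)$, so that $k\le p$ and $ik+n(l-k)=nl-p$. Then
\begin{align*}
  \prod_{t=1}^{l}c_{i_t}s^{i_t}&\le s^{ik}s^{n(l-k)}=s^{nl-p},\\
  \Bigl(\prod_{t=1}^{l}c_{i_t}\Bigr)s^{nl-p}&\le(c_is^i)^ks^{n(l-k)}\le s^{nl}.
\end{align*}
Summing each line over all sequences gives $s^{nl}\le s^{nl-p}\le s^{nl}$. \qed
\end{proof}

\begin{lemma}\label{lem:small}
Assume~\eqref{eq:H} and let $c+c'=1$. Then:
\begin{enumerate}
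\item[(a)] $1+ec^mc'=1$;
\item[(b)] $c^{k+1}\sim c^k$ for all large $k$;
\item[(c)] $c$ is weakly affinely integral in every subsemiring containing $c$, $c'$ and $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
The binomial theorem gives $1=(c+c')^{m+1}\ge mc^mc'\sim ec^mc'$, so (a) follows from~\eqref{eq:absorb}.

The sequence $(ec^k)_k$ is decreasing in $I$, and hence eventually constant by Lemma~\ref{lem:idem}. For large $k\ge m$, multiplying (a) by $c^{k+1}$ therefore yields
\[
  c^{k+1}=c^{k+1}+ec^kc'=(c^{k+1}+c^kc')+\nu c^kc'=c^k+(\nu c^mc')\,c^{k-m}.
\]
So $c^k\le c^{k+1}$, and the reverse inequality holds because $c\le1$. This proves (b). The coefficients in the last expression sum to $1+\nu c^mc'$, and adding $c^mc'$ to this sum gives $1$ by (a). This proves (c). \qed
\end{proof}

\subsection{Finitely Generated Semirings}

For the next two lemmas, let $\Semi$ be generated by a finite set $X$ of weakly affinely integral elements, with $2\in X$. Fix a witnessing relation for each member of $X$, and let $D$ be the finite set of coefficients in these relations. Every $c\in D$ satisfies $c\le1\le e$. Let $R$ be the subring of $G_e$ generated by the elements $\bar c$ for $c\in D$, and put
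\[
  N=\{j\in\Semi\mid ej\le1\},\qquad J=\{\bar\jmath\mid j\in N\}\cap R .
\]
Here $\bar\jmath$ is defined because $j\le ej\le1$. By~\eqref{eq:absorb}, $j\in N$ if and only if $1+ej=1$. So $N$ contains $0$, is closed under addition, and is downward closed. For $r\in R$ and $j\in N$ we have $erj=ej$ and $r\bar\jmath=\overline{rj}$. Hence $J$ is an ideal of $R$.

\begin{lemma}[Finiteness]\label{lem:finite}
\begin{enumerate}
\item[(a)] The semiring $\Semi/{\sim}$ is finite, and hence so is $I$.
\item[(b)] Each $G_f$ is a finitely generated $R$-module.
\item[(c)] The ring $R/J$ is finite.
\end{enumerate}
\end{lemma}
\begin{proof}
The fixed relations allow us to reduce high powers of the generators. So there is a finite set $U$ of monomials in $X$ such that every element of $\Semi$ is a sum of terms $bu$, with $u\in U$ and $b$ a monomial in $D$. By Lemma~\ref{lem:small}(b), choose $k$ with $c^{k+1}\sim c^k$ for all $c\in D$. Let $W$ be the finite set of terms $bu$ in which all exponents of $b$ are at most $k$.

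(a) Each term $bu$ is equivalent to a member of $W$. Also $m\le m+1\le2m\sim e+e\sim m$. So every element is equivalent to a sum in which each member of $W$ occurs at most $m$ times.

(b) For $c\in D$ and $l\ge k$ we have $ec^{l+1}=ec^l$, and so
\[
  (1+e)c^{l+1}=c^{l+1}+ec^l=\bar c\,c^l=\bar c\,(1+e)c^l .
\]
Applying this repeatedly, we can write each $(1+e)bu$ as $rw$ with $r\in R$ and $w\in W$. Any $g\in G_f$ thus has the form $g=(1+e)g=\sum_tr_tw_t$. Here $w_t\le ew_t\sim r_tw_t\le g\sim f$, so $w_t+f\in G_f$. Then $g=g+f=f+\sum_tr_t(w_t+f)$. Hence the elements $w+f$ with $w\in W$ and $w\le f$ generate $G_f$.

(c) Let $c\in D$ and $c+c'=1$. Lemma~\ref{lem:small}(a) says that $c^mc'\in N$. Therefore $\bar c^{\,m}(\bar1-\bar c)\in J$, that is,
\begin{equation}\label{eq:periodic}
  \bar c^{\,m+1}\equiv\bar c^{\,m}\pmod J .
\end{equation}
The additive group of $R/J$ is thus generated by finitely many monomials. It remains to find a positive integer that annihilates it.

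Let $2^n=\sum_{i<n}c_i2^i$ be the relation fixed for $2$, and let $\sigma=\sum_ic_i$. Choose $y,y'$ with $\sigma=1+y$ and $\sigma+y'=1$. Iterating $1+(y+y')=1$ gives $ey\sim my\le1$. So $y\in N$, and $\sum_i\bar c_i\equiv\bar1\pmod J$.

Next, apply Lemma~\ref{lem:small}(a) to $c_i$ and $c'=y'+\sum_{h\ne i}c_h$. As $N$ is downward closed, $c_i^mc_h\in N$ for $h\ne i$. Map the relation for $2$ into $R$ and multiply it by $\bar c_i^{\,m}$. Using~\eqref{eq:periodic}, we obtain
\[
  2^n\,\bar c_i^{\,m}\equiv2^i\,\bar c_i^{\,m+1}\equiv2^i\,\bar c_i^{\,m}\pmod J .
\]
The positive integer $\prod_{i<n}(2^n-2^i)$ therefore annihilates every $\bar c_i^{\,m}$ modulo $J$. Each monomial in the expansion of $(\sum_i\bar c_i)^{nm}\equiv\bar1$ is a multiple of some $\bar c_i^{\,m}$. So the same integer annihilates $R/J$. \qed
\end{proof}

A $\sim$-class need not contain an idempotent, but one of the groups $G_f$ always acts on it. This is an instance of the classical Sch\"utzenberger action on a Green class~\cite{cp}. For $x\in\Semi$, let $\varphi(x)$ be the sum of the finitely many idempotents below $x$. By~\eqref{eq:absorb}, $x+\varphi(x)=x$. So $\varphi(x)$ is the largest idempotent below $x$, and it depends only on the class of $x$.

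\begin{lemma}\label{lem:action}
The group $G_{\varphi(x)}$ acts transitively, by addition, on the $\sim$-class of $x$.
\end{lemma}
\begin{proof}
If $g\in G_{\varphi(x)}$, then $x+g\sim x+\varphi(x)=x$, and $\varphi(x)$ fixes every member of the class. So we have an action. Suppose $x+y=x'$ and $x'+y'=x$. Then $x+m(y+y')=x$, so $ey\le x$ and $y\le ey\le\varphi(x)$. Hence $g=y+\varphi(x)$ lies in $G_{\varphi(x)}$, and $x+g=x'$. \qed
\end{proof}

We extend $\le$, $\sim$, $\varphi$ and $G_f$ to vectors coordinatewise. Lemma~\ref{lem:finite}(a,b) and Lemma~\ref{lem:action} carry over to $\Semi^d$.

\begin{theorem}[Basis theorem]\label{thm:basis}
For a commutative semiring $\Semi$ generated by a finite set $X$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Semi$ is Noetherian;
\item[(ii)] every element of $\Semi$ is affinely integral;
\item[(iii)] every element of $X\cup\{2\}$ is weakly affinely integral.
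\end{enumerate}
\end{theorem}
\begin{proof}
Applying (i) to the sequence $(1,s^n)_{n\in\N}$ gives (ii), and (ii) implies (iii).

Assume (iii), and add $2$ to $X$. Let $v_0,v_1,\dots$ be a sequence in $\Semi^d$. We must find a term that is a linear combination of earlier ones. By Lemma~\ref{lem:finite}(a), we may pass to a subsequence whose terms are all equivalent. Let $f=\varphi(v_0)$, and use Lemma~\ref{lem:action} to write $v_k=v_0+g_k$ with $g_k\in G_f$.

Let $M$ be the $R$-submodule of $G_f$ generated by all the $g_k$. By Lemma~\ref{lem:finite}(b) and (F1), it is generated by $g_0,\dots,g_h$ for some $h$. By Lemma~\ref{lem:finite}(c), $M/JM$ is finite. So there are indices $h<k<l$ and elements $j_0,\dots,j_h\in N$ with $g_l=g_k+\sum_{t\le h}(j_t+e)g_t$. Since $eg_t=f$ and $v_k+f=v_k$, adding $v_0$ gives
\[
  v_l=v_k+\sum_{t\le h}j_tg_t .
\]
From $1+ej_t=1$ we get $v_0+ej_tv_0=v_0$, and hence $v_k+ej_tv_0=v_k$. As $e=1+\nu$,
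\[
  v_k+\sum_{t\le h}\bigl(j_tv_t+\nu j_tv_0\bigr)
  =v_k+\sum_{t\le h}\bigl(ej_tv_0+j_tg_t\bigr)=v_l .
\]
This expresses $v_l$ as a linear combination of earlier terms. \qed
\end{proof}

The same structure gives solvability. We represent the elements of a finitely generated semiring by polynomials in the generators with coefficients in $\N$.

\begin{proposition}[Solvability]\label{prop:solve}
Every finitely generated commutative Noetherian semiring is solvable and has decidable equality.
\end{proposition}
\begin{proof}
We follow McKinsey's method~\cite{mck} of searching in parallel for a derivation and for a finite counter-model. By Theorem~\ref{thm:basis}, the notation of this subsection applies to the given semiring $\Semi$.

\emph{Finite presentation.} For each generator and for $2$, write the two equations~\eqref{eq:affine} as equations between polynomials in the generators. The commutative semiring $\Semi'$ presented by these equations is Noetherian by Theorem~\ref{thm:basis}. The kernel congruence of the surjection $\Semi'\to\Semi$ is a subsemimodule of $\Semi'\times\Semi'$, so it is finitely generated. Adding its generators to the equations gives a finite presentation of $\Semi$.

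\emph{Finite quotients.} For an ideal $P$ of finite index in $R$, write $x\equiv_Py$ if $y\in x+PG_{\varphi(x)}$. On each $\sim$-class, this is the orbit relation of a subgroup of finite index in $G_{\varphi(x)}$. By Lemmas~\ref{lem:finite} and~\ref{lem:action}, it is an equivalence with finitely many classes. If $y=x+g$, then
\[
  y+z=(x+z)+\bigl(g+\varphi(x+z)\bigr),\qquad yz=xz+\bigl(zg+\varphi(xz)\bigr).
\]
Since $\varphi(x)\le\varphi(x+z)$ and $z\varphi(x)\le\varphi(xz)$, it follows from~\eqref{eq:linear} that $\equiv_P$ is a congruence.

\emph{Unsolvable systems.} Suppose $\sum_ix_ia_i=b$, with $a_i,b\in\Semi^d$, has no solution. We show that it has none modulo some $\equiv_P$. Put $f=\varphi(b)$ and let $K=\{g\in G_f\mid b+g=b\}$, a subgroup of $G_f$. For $g\in K$, $c\in D$ and $c+c'=1$ we have
\[
  b+\bar cg=b+cg=c(b+g)+c'b=b .
\]
So $K$ is an $R$-submodule.

Choose one representative from each of the finitely many $\sim$-classes of tuples $x=(x_i)_i$ with $\sum_ix_ia_i\sim b$. For each representative $x$, write $\sum_ix_ia_i=b+h_x$ with $h_x\in G_f$, and put
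\[
  M_x=K+\Bigl\{f+\sum_ig_ia_i \Bigm| g_i\in G_{\varphi(x_i)}\Bigr\}.
\]
Each $\varphi(x_i)a_i$ is an idempotent vector below $b$, so $M_x$ is a submodule of $G_f$ by~\eqref{eq:linear}. We have $h_x\notin M_x$. Otherwise $h_x+f+\sum_ig_ia_i\in K$ for suitable $g_i$, and $(x_i+g_i)_i$ would be a solution. Apply (F2) to each $G_f/M_x$ and intersect the resulting ideals. This gives an ideal $P$ of finite index with $h_x\notin M_x+PG_f$ for every representative $x$.

A solution modulo $\equiv_P$ would have the form $(x_i+g_i)_i$ for some representative $x$ and some $g_i\in G_{\varphi(x_i)}$. It would satisfy $b+h_x+f+\sum_ig_ia_i=b+g$ with $g\in PG_f$. The elements $h_x+f+\sum_ig_ia_i$ and $g$ of $G_f$ would then differ by an element of $K$, giving $h_x\in M_x+PG_f$. So there is no such solution.

\emph{The procedure.} Search for a solution together with a derivation of its correctness from the finite presentation. In parallel, search for a finite commutative semiring, with an interpretation of the generators satisfying the presentation, in which the system has no solution. Exactly one of the searches succeeds. Finally, two elements $y,z$ are equal if and only if $x\cdot(1,y)=(1,z)$ has a solution. \qed
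\end{proof}

\subsection{The Characterisation}

For an arbitrary commutative semiring, one difficulty remains. The coefficients in~\eqref{eq:affine} may lie outside the subsemiring generated by the weights of the target, and adjoining them could call for further coefficients. Lemma~\ref{lem:small} shows that one round is enough.

\begin{proposition}\label{prop:local}
Under~\eqref{eq:H}, every finite subset of $\Semi$ lies in a finitely generated Noetherian subsemiring.
\end{proposition}
\begin{proof}
The given subset lies in the subsemiring generated by a finite set $X$ of weakly affinely integral elements, and we may assume $2\in X$. For $x\in X$, choose a witnessing relation with coefficients $c_{x,i}$ and sum $\sigma_x$. Choose also $y_x,y'_x$ with $\sigma_x=1+y_x$ and $\sigma_x+y'_x=1$. Let $\Sub$ be generated by $X$ and all the $c_{x,i}$, $y_x$ and $y'_x$.

The members of $X$ are weakly affinely integral in $\Sub$. In particular, Lemma~\ref{lem:e} applies to $\Sub$. The resulting $m$ and $\nu\in\Sub$ have the stated properties in $\Semi$ as well, and we use them for $\Semi$. Each remaining generator $c$ has a complement $c'\in\Sub$ with $c+c'=1$, because $\sum_ic_{x,i}+y'_x=1$ and $1+y_x+y'_x=1$. By Lemma~\ref{lem:small}(c), applied in $\Semi$, it is weakly affinely integral in $\Sub$. Theorem~\ref{thm:basis} now shows that $\Sub$ is Noetherian. \qed
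\end{proof}

We can now prove the main theorem.

\begin{theorem}[Termination for commutative semirings]\label{thm:main}
For a commutative semiring $\Semi$, the following are equivalent:
\begin{enumerate}
\item[(1)] every run of Algorithm~\ref{alg:main} on every rational language terminates;
\item[(2)] for each $s\in\Semi$, some run on $\lang_s$ over a one-letter alphabet terminates;
\item[(3)] every element of $\Semi$ is affinely integral;
\item[(4)] $2$ and all members of some generating set of $\Semi$ are weakly affinely integral;
\item[(5)] every finite subset of $\Semi$ lies in a Noetherian subsemiring;
\item[(6)] every rational language has a finitely generated Hankel semimodule.
\end{enumerate}
If these conditions hold and $\Semi$ is solvable or finitely generated, then Algorithm~\ref{alg:main} can be instantiated and learns every rational language. If they fail, then over every alphabet there is a 16-state WFA on whose language no run terminates.
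\end{theorem}
\begin{proof}
Clearly (1) implies (2), and (3) implies (4). Each of (2) and (6) implies (4) by Proposition~\ref{prop:test}. Proposition~\ref{prop:local} shows that (4) implies (5). Condition (5) implies (1) and (6) by Proposition~\ref{prop:suff}, and it implies (3) by considering the sequence $(1,s^n)_n$ over a Noetherian subsemiring containing $s$.

If the conditions hold and $\Semi$ is finitely generated, then $\Semi$ is solvable by Theorem~\ref{thm:basis} and Proposition~\ref{prop:solve}. If they fail, then some $s$ is not weakly affinely integral, and no run on $\lang_s$ terminates by Proposition~\ref{prop:test}. \qed
\end{proof}

Every commutative ring satisfies (3), and the PIDs considered in~\cite{hkrs} are shown there to be solvable. So the main theorem of that paper is a special case. For several other standard classes, the criterion takes a simple form.

\begin{corollary}
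Let $\Semi$ be a commutative semiring with $0\ne1$.
\begin{enumerate}
\item[(a)] If addition is cancellative, the algorithm always terminates over $\Semi$ if and only if $\Semi$ is a ring.
\item[(b)] If every nonzero element is invertible, it always terminates over $\Semi$ if and only if $\Semi$ is a field or the Boolean semiring.
\item[(c)] It always terminates over the polynomial semiring $\Semi[x]$ if and only if $\Semi$ is a ring.
\end{enumerate}
\end{corollary}
\begin{proof}
Rings and finite semirings satisfy (3), so only necessity needs proof.

(a) The only idempotent is $0$, so Lemma~\ref{lem:e} gives $1+\nu=0$.

(b) As $e^2=e$, either $e=0$ and $\Semi$ is a field, or $e=1$ and $\Semi=I$ is naturally ordered and locally finite. In the second case, $1+s$ is a unit of some finite order $k$, so $1\le1+s\le(1+s)^k=1$ and $s\le1$. For $s\ne0$ the same holds for $s^{-1}$, and so $s=1$.

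(c) Suppose $x^n=\sum_{i<n}c_ix^i$ with $\sum_ic_i=1$. By the second equation, all coefficients of positive degree in the polynomials $c_i$ have additive inverses. By the first, $1$ is a sum of such coefficients. \qed
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} answers the question of van Heerdt, Kupke, Rot and Silva~\cite{hkrs} about the commutative semirings on which their algorithm works. It does not follow from their general termination theorem, which assumes the ascending chain condition on the Hankel semimodule. That assumption already fails for the constant language $1$ over $\Z[x_1,x_2,\dots]$, where the algorithm always terminates.

Some ingredients are established. \'Esik and Maletti~\cite{em} studied Noetherian semirings in the present sense, with finite semirings and finitely generated commutative rings as examples. They also used the passage to a Noetherian subsemiring containing the weights. Finite generation of Hankel semimodules over finite semirings and commutative rings is classical~\cite[Chapter~1]{br}, and chain conditions appear in the termination results of~\cite{hkrs,cps,dj}. We therefore regard termination over those two classes as essentially known. What we add is the exact boundary, the basis theorem that proves its sufficiency, and solvability in the finitely generated case.

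The closest later work is that of Daviaud and Johnson~\cite{dj}. They call a language \emph{weakly guessable} when a correct automaton can be built from finitely many rows of its Hankel matrix, characterise these languages by the shape of an accepting automaton, and examine several particular semirings. Condition (6) says that every rational language is weakly guessable. Theorem~\ref{thm:main} identifies the commutative semirings with this property. It also shows that, over them, the existence of correct guesses for all targets already forces every run to find one.

Our results concern the termination of Algorithm~\ref{alg:main} and give no bound on its running time. They complement the polynomial bounds for particular rings in~\cite{btw,bcsw,agps}. Likewise, the negative results do not rule out learners that construct hypotheses differently, such as that of Ferreira, Batz and Silva~\cite{fbs}.

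The remaining case is that of semirings that are neither commutative nor naturally ordered. Proposition~\ref{prop:suff} gives a sufficient condition for them, and Section~\ref{sec:negative} gives necessary ones. The latter hold in every ring, so they give no information about noncommutative rings. We leave an exact criterion for these open.

\end{document}
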